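# Optimizing a CPT-Value from Samples: Bias Calibration and Minimax Rates for Every Weight Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative prospect theory (CPT) evaluates a random outcome through distorted probabilities, so the natural estimate of a CPT-value is biased. Prashanth et al. (2016) showed that a simultaneous perturbation scheme with growing batches converges to stationary points when the weights are Hölder continuous. We determine, up to logarithms, how many samples this task requires in high dimension, for every continuous weight function. Let $n(\nu)$ be the batch size that estimates one CPT-value to accuracy $\nu$. Then an $\epsilon$-stationary point in dimension $d$ costs
$$\epsilon^{-2}\max_{1\le k\le d}k^2\,n\big(\epsilon^2\sqrt{k/d}\big)$$
samples. For $\alpha$-Hölder weights the worst case is $\widetilde\Theta(d^{\max\{2,1/\alpha\}}\epsilon^{-2-4/\alpha})$. The algorithm uses a few large batches to find a place where the bias of small batches has almost no gradient, and then estimates the gradient there. This saves a factor of up to $d$ over suppressing the bias directly.

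## 1 Introduction

A system built for people should be tuned to the way people judge it. A commuter, for instance, may mind a rare long delay far more than its probability suggests. Cumulative prospect theory (Tversky and Kahneman 1992) models such judgments by applying utilities to outcomes and weights to tail probabilities.

Prashanth et al. (2016) posed the problem of maximizing the CPT-value of a return $X^\theta$, $\theta\in\mathbb R^d$, given only simulated returns. Their main theorem states that a simultaneous perturbation algorithm, CPT-SPSA, converges almost surely to the stationary set. It gives no rate. It also requires Hölder weights, which excludes the weight of Prelec (1998).

**Contributions.** We obtain almost sure convergence for all continuous weights, a finite-sample bound, and a lower bound that matches it up to logarithms in high dimension.

The first difficulty is bias. An error in function values is amplified by $\sqrt d$ when a gradient is formed along random directions. The direct remedy is to use about $d$ batches, each accurate to $\epsilon^2/\sqrt d$. For $\alpha$-Hölder weights this takes $\widetilde O(d^{1+1/\alpha}\epsilon^{-2-4/\alpha})$ samples in total. We show that polylogarithmically many batches of this size suffice per gradient. The dimension factor then drops to $d^{\max\{2,1/\alpha\}}$.

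The second difficulty is to prove a lower bound in which the number of steps, the dimension and the cost of estimation multiply. We use a chain of locks. Each lock hides a direction in the steepest part of the given weight function.

**Earlier work.** The control guarantees in the journal version by Jie et al. (2018) are also asymptotic. The closest finite-sample result is by Bhavsar and Prashanth (2020). With independent noise and a batch error of order $m^{-1/2}$, their bound is $O(\epsilon^{-12})$ samples, times a polynomial in $d$, for gradient norm $\epsilon$. Ours is $\widetilde O(d^2\epsilon^{-6})$ in that case. Akhavan et al. (2023) obtain $O(d^2\epsilon^{-6})$ for noise that is independent of the perturbation, which does not cover a bias that depends on the query.

Vijayan and Prashanth (2021) and Lepel and Barakat (2026) use policy score functions and smooth weights. We need neither. Xia and Yuan (2026) study lower bounds joint in $d$ and $\epsilon$ for a different oracle, which can re-evaluate a sampled function.

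Several of our ingredients are borrowed:

- Hellinger moduli of functionals are due to Donoho and Liu (1991).
- Gaussian difference estimators are standard (Nesterov and Spokoiny 2017). Jin et al. (2018) use smoothing against bounded errors, and hide a direction in a thin slab for their lower bound.
- A ladder of accuracies underlies multilevel Monte Carlo (Giles 2008).
- Shrinking a Gaussian while its centre diffuses is inspired by Föllmer (1985) and Eldan (2013).
- Randomly rotated chains come from Carmon et al. (2020) and Arjevani et al. (2023). The coordinate-flipping argument for a squared dimension follows Shamir (2013).

To our knowledge, the calibration procedure and the resulting characterization are new.

Section 2 defines the CPT-value and Section 3 estimates it. Section 4 presents the algorithm, Section 5 the lower bound and examples, and Section 6 concludes. The proofs are in Appendices A–C.

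## 2 CPT-value

The CPT-value of a real random variable $X$ is
$$\mathbb C(X)=\int_0^\infty w^+\big(P(u^+(X)>z)\big)\,dz-\int_0^\infty w^-\big(P(u^-(X)>z)\big)\,dz. \tag{1}$$

**Assumption (A1).** The weights $w^\pm:[0,1]\to[0,1]$ are continuous and nondecreasing, with $w^\pm(0)=0$ and $w^\pm(1)=1$.

**Assumption (A2).** The utilities $u^\pm:\mathbb R\to[0,\infty)$ are continuous. The function $u^+$ vanishes on $(-\infty,0]$, and $u^-$ vanishes on $[0,\infty)$. The suprema $M^\pm=\sup u^\pm$ are positive and finite. We write $M=\max M^\pm$.

Put $\varphi(a)=\arcsin\sqrt a$ and
$$\omega(h)=\max_\pm M^\pm\sup\{|w^\pm(a)-w^\pm(a')|:\ |\varphi(a)-\varphi(a')|\le h\}.$$
This modulus of continuity is subadditive and tends to $0$ with $h$. In particular $\omega(th)\le(1+t)\omega(h)$. Our results are stated in terms of
$$n(\nu)=\min\{n\ge1:\omega(n^{-1/2})\le\nu\},\qquad \Psi_d(\nu)=\max_{k\in\{1,\dots,d\}}k^2\,n\big(\nu\sqrt{k/d}\big).$$
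Both functions are finite and nonincreasing.

**Remark 1** *(Hölder weights).* We have $|a-a'|\le|\varphi(a)-\varphi(a')|$. Hence $\alpha$-Hölder weights satisfy $\omega(h)=O(h^\alpha)$ and $\Psi_d(\nu)=O(d^{\max\{2,1/\alpha\}}\nu^{-2/\alpha})$ for $\nu\le 1$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\ell=\log(ed)$.

## 3 CPT-value estimation

Let $\overline{\mathbb C}_n$ be (1) evaluated at the empirical distribution of $n$ independent samples. It is a weighted sum of order statistics, as in Prashanth et al. (2016).

**Proposition 1 (Estimation error).** Under (A1) and (A2), for every $X$ and every $p\ge2$,
$$\|\overline{\mathbb C}_n-\mathbb C(X)\|_p\le C\sqrt p\;\omega(n^{-1/2}).$$

*Proof.* See Appendix A.

## 4 Gradient-based algorithm with bias calibration

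**Optimization objective.** We maximize $V(\theta)=\mathbb C(X^\theta)$ over a compact convex set $\Theta\subset\mathbb R^d$. A query at $\theta\in\mathbb R^d$ returns a fresh sample of $X^\theta$. The law of $X^\theta$ need only be measurable in $\theta$.

**Assumption (A3).** The gradient of $V$ is $L$-Lipschitz on $\mathbb R^d$, with $L$ known.

Let $\mathcal G(\theta)$ be the distance from $\nabla V(\theta)$ to the normal cone of $\Theta$ at $\theta$. The stationary set is $\mathcal K=\{\theta\in\Theta:\mathcal G(\theta)=0\}$. We call $\theta$ *$\epsilon$-stationary* if $\mathcal G(\theta)\le\epsilon$.

**Remark 2** *(Assumptions).* The theorem of Prashanth et al. is stated for continuously differentiable $V$. Its proof uses Taylor expansions with a third-order remainder, and a concentration bound that requires bounded utilities.

### 4.1 Gradient estimation

Suppose we hold $\hat g$ with $\|\hat g-\nabla V(\theta)\|\le\lambda$ and want to halve this error. Fix a large absolute constant $C_*$ and a small one $c_*$, and set
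$$\zeta=\frac1{\lceil C_*\ell\rceil},\qquad \varrho=\frac{\sqrt d}{\zeta^3},\qquad \sigma=\frac{\lambda}{L\varrho},\qquad J=\lfloor\log_2\sqrt d\rfloor,\qquad b_j=2^j.$$
Let $\Pi$ be the projection onto the centred ball of radius $\varrho$, and define
$$f(x)=\frac{V(\theta+\sigma\Pi x)-\sigma\langle\hat g,\Pi x\rangle}{\sigma\lambda}. \tag{2}$$
The quantity to estimate is $v=\nabla f(0)=(\nabla V(\theta)-\hat g)/\lambda$, which has norm at most $1$.

Let $Y_j(x)$ be (2) with $V$ replaced by its estimate from a fresh batch of size $m_j=n(c_*b_j\sigma\lambda)$. Higher levels $j$ use smaller batches. A *site* is a pair $S=(x,s)\in\mathbb R^d\times[1,2]$. For a standard Gaussian vector $z$, put
$$D_j(S,z)=\frac{Y_j(x+\sqrt s\,z)-Y_j(x-\sqrt s\,z)}{2\sqrt s}.$$

At an arbitrary site, the mean of $D_j(S,z)z$ can miss $v$ by order $b_j$. The discrepancy is essentially the gradient of the smoothed bias. Since the bias is bounded, gradient ascent *on the bias* must spend most of its time where that gradient is small. The difference between two consecutive levels supplies the ascent direction.

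**Algorithm 1 (Refining a gradient estimate).**

1. Set $S_0=(0,1)$.
2. For $j=1,\dots,J$, put $N=b_j^4/\zeta^6$, $A=b_j/\zeta$, $x_0=0$ and $s_i=2-i/N$.
   - For $i=0,\dots,N-1$:
     - Draw a standard Gaussian vector $z_i$.
     - Compute $Z_i=D_j((x_i,s_i),z_i)-D_{j-1}(S_{j-1},z_i)$.
     - Draw a sign $\chi_i\in\{-1,1\}$ whose conditional mean is $Z_i/A$ clipped to $[-1,1]$.
     - Set $x_{i+1}=x_i+\chi_iz_i/\sqrt N$.
   - Set $S_j=(x_i,s_i)$ for a uniformly random $i\in\{0,\dots,N-1\}$.
3. Let $\hat v$ be the average of $\lceil C_*d^2\rceil$ fresh copies of $D_J(S_J,z)z$. Return $\hat g+\lambda\hat v$.

**On the number of batches.** Each step of the inner loop adds second moment $1/N$ to every coordinate of $x_i$ and removes the same amount from the smoothing variance $s_i$. The two effects cancel. This is why $N$ involves no power of $d$ beyond $b_j^4$.

**Proposition 2 (Cost of a gradient).** Assume (A1)–(A3). Let $0<\epsilon^2\le2LM$, $\delta\in(0,1)$ and $\mathcal L=\log(8LM/(\epsilon^2\delta))$. Repeated calls of Algorithm 1 estimate $\nabla V(\theta)$ within $\epsilon$, with probability at least $1-\delta$, using at most
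$$C\ell^7\mathcal L^2\;\Psi_d\big(c\epsilon^2/(L\ell^3)\big)$$
samples.

*Proof.* See Appendix B.

### 4.2 Update rule

Let $\Gamma$ be the Euclidean projection onto $\Theta$. Let $\hat g_t$ be the estimate of $\nabla V(\theta_t)$ from Proposition 2 with parameters $(\epsilon_t,\delta_t)$. Starting from $\theta_0\in\Theta$, iterate
$$\theta_{t+1}=\Gamma(\theta_t+\hat g_t/L). \tag{3}$$

### 4.3 Convergence result

**Theorem 1.** Assume (A1)–(A3).

(i) Suppose $\max_\Theta V-V(\theta_0)\le\Delta\le2M$ and $T:=L\Delta/\epsilon^2\ge1$. Take $\epsilon_t=\epsilon/10$ and $\delta_t=\delta/(35T)$. Run (3) for at most $35T$ steps, and return the first $\theta_{t+1}$ with $L\|\theta_{t+1}-\theta_t\|\le2\epsilon/5$. With probability at least $1-\delta$, this returns an $\epsilon$-stationary point. With $\mathcal L$ as in Proposition 2, the number of samples is at most
$$C\ell^7\mathcal L^2\;T\;\Psi_d\big(c\epsilon^2/(L\ell^3)\big).$$

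(ii) Take $\epsilon_t=\sqrt{LM}/(\sqrt{t+1}\log(t+3))$ and $\delta_t=(t+2)^{-2}$. Then almost surely $\sum_t\mathcal G(\theta_t)^2<\infty$ and $\theta_t\to\mathcal K$.

*Proof.* See Appendix B.

## 5 Lower bound and examples

The next theorem holds for each fixed choice of utilities and weights. It covers all adaptive randomized algorithms, including those that inspect individual returns.

**Theorem 2.** Assume (A1) and (A2). Let $\Delta\le\min M^\pm/4$, and let $\Theta$ be the centred ball of radius $\sqrt{\Delta/L}$. Suppose that
$$T:=L\Delta/\epsilon^2\ge C,\qquad \Lambda\ge\log d,\qquad d\ge C\Lambda(T+\Lambda^2),\qquad d\ge3 .$$
Consider an algorithm that draws at most $N$ samples. Suppose it finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying (A3) and $\sup V-\inf V\le\Delta$. Then
$$N\ge\min\Big\{e^\Lambda,\ c\Lambda^{-4}\,T\,\Psi_d\big(C\Lambda^{3/2}\epsilon^2/L\big)\Big\}.$$

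*Proof.* See Appendix C.

The free parameter $\Lambda$ plays the role of the logarithm of the budget. Thus Theorems 1 and 2 differ only by logarithms, inside and outside $\Psi_d$.

**Corollary 1.** Fix $u^\pm,w^\pm,L,\Delta$ as in Theorem 2, with $w^+=w^-=w$. Let $N^*$ be the least sample budget that achieves success probability $2/3$ on that class. The following hold as $\epsilon\to0$, where $\widetilde\Theta$ hides powers of $\log(d/\epsilon)$.

(a) If $\omega(h)\asymp h^\beta$ near $0$ and $d\ge\epsilon^{-2}\log^2(1/\epsilon)$, then
$$N^*=\widetilde\Theta\big(d^{\max\{2,1/\beta\}}\epsilon^{-2-4/\beta}\big).$$

(b) The worst case over $\alpha$-Hölder weights is (a) with $\beta=\alpha$.

(c) A monotone Tversky–Kahneman weight $w(a)=a^\eta/(a^\eta+(1-a)^\eta)^{1/\eta}$, $0<\eta\le1$, satisfies (a) with $\beta=\min\{1,2\eta\}$.

(d) For Prelec's weight $w(a)=\exp(-(-\log a)^\eta)$, $0<\eta<1$, and $d\ge\epsilon^{-3}$,
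$$\log N^*=(1+o(1))\big(\log(\sqrt d/\epsilon^2)\big)^{1/\eta}.$$

*Proof.* See Appendix C.

The usual Tversky–Kahneman parameters $0.61$ and $0.69$ therefore have the same exponents as the identity weight. Prelec's weight has superpolynomial complexity.

## 6 Conclusions and Future Work

One modulus of the weights determines the high-dimensional sample complexity of black-box CPT optimization, up to logarithms. The algorithm uses CPT only through Proposition 1 and the boundedness of $V$, so it applies to other estimators with such an error bound.

The lower bound requires $d$ to exceed $L\Delta/\epsilon^2$ by a logarithmic factor. We do not claim optimality below that range, where low-dimensional methods can help (see Bubeck and Mikulincer 2020 for exact oracles). We have not optimized the logarithms, and we leave unbounded utilities open.

# Appendix

## A Proof for the CPT-value estimator

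*Proof of Proposition 1.* By Jensen's inequality, the Bernoulli relative entropy satisfies
$$\mathrm{kl}(a',a)\ge-2\log\big(\sqrt{aa'}+\sqrt{(1-a)(1-a')}\big)=-2\log\cos(\varphi(a)-\varphi(a'))\ge(\varphi(a)-\varphi(a'))^2.$$
Let $\hat a$ be the mean of $n$ independent Bernoulli$(a)$ variables, and put $\xi=\sqrt n\,|\varphi(\hat a)-\varphi(a)|$. Chernoff's bound gives $P(\xi>t)\le2e^{-t^2}$, so $\|\xi\|_p\le C\sqrt p$. Moreover,
$$M^\pm|w^\pm(\hat a)-w^\pm(a)|\le(1+\xi)\,\omega(n^{-1/2}).$$
Apply this with $a=P(u^\pm(X)>z)$, and integrate over $z\in[0,M^\pm]$ using Minkowski's inequality. ∎

## B Proofs for the calibrated algorithm

Write $H_sB(x)=\mathbb E B(x+\sqrt s\,z)$ for Gaussian smoothing, so that $\nabla H_sB(x)=\mathbb E[B(x+\sqrt s\,z)z]/\sqrt s$. For every scalar random variable $\xi$, testing against unit vectors gives
$$\|\mathbb E[\xi z]\|\le\|\xi\|_2. \tag{4}$$
Let $B_j(x)=\mathbb EY_j(x)-f(x)$ be the bias at level $j$.

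**Lemma 1.** If $c_*$ is small enough, then for every site $S=(x,s)$:

(a) $\|\nabla H_sf(x)-v\|\le3\min\{1,(\|x\|+\sqrt{2d})/\varrho\}$;

(b) $\|B_j\|_\infty\le b_j/50$;

(c) $\mathbb E[D_j(S,z)z]=\nabla H_s(f+B_j)(x)$, and $\|D_j(S,z)\|_p\le C\sqrt p\,b_j$ for $p\ge2$.

*Proof.* Inside the ball of radius $\varrho$, (A3) gives $\|\nabla f(x)-v\|\le\|x\|/\varrho$. Hence $f$ is $2$-Lipschitz on $\mathbb R^d$, and $\|\nabla f(x)-v\|\le3\min\{1,\|x\|/\varrho\}$ almost everywhere. Averaging proves (a).

For small $c_*$, Proposition 1 gives $\|Y_j(x)-f(x)\|_p\le\sqrt p\,b_j/100$. This proves (b).

The identity in (c) follows from the symmetry of $z$. The contribution of $f$ to $D_j$ is an odd, $2$-Lipschitz function of $z$. By Gaussian concentration its $L^p$ norm is at most $C\sqrt p$. Adding the estimation errors proves the moment bound. ∎

The next lemma expresses the cancellation behind the algorithm. Its error term does not depend on $d$.

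**Lemma 2.** Let $B$ be bounded and measurable, let $s\ge1$ and $0<h<s$. Let $\chi$ be a random sign, which may depend on $z$ in any way. Then
$$\Big|\mathbb E\,H_{s-h}B(x+\sqrt h\,\chi z)-H_sB(x)-\sqrt h\,\big\langle\nabla H_sB(x),\mathbb E[\chi z]\big\rangle\Big|\le h^{3/2}\|B\|_\infty.$$

*Proof.* Expand $B(x+\sqrt s\,z)=\sum_{k\ge0}\beta_k(z)$ into its orthogonal Hermite components. By Mehler's formula,
$$\psi(z):=H_{s-h}B(x+\sqrt h\,z)=\sum_{k\ge0}(h/s)^{k/2}\beta_k(z).$$
Splitting $\psi$ into even and odd parts gives $\psi(\chi z)=\psi_{\rm even}(z)+\chi\,\psi_{\rm odd}(z)$. The even part has mean $H_sB(x)$. The degree-one term is $\sqrt h\langle\nabla H_sB(x),z\rangle$. The other odd terms have degree at least three, so their sum has $L^2$ norm at most $(h/s)^{3/2}\|B\|_\infty$. ∎

Let $g_j=\mathbb E[D_j(S_j,z)z\mid S_j]$, and put $\mathcal E_j=(\mathbb E\|g_j-v\|^2)^{1/2}$.

**Lemma 3 (Calibration).** If $C_*$ is large enough and $\mathcal E_{j-1}\le1$, then $\mathcal E_j\le\mathcal E_{j-1}+86\zeta$.

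*Proof.* Write $b=b_j$, and let $\mathbb E_i$ denote expectation given everything before step $i$ of level $j$. Define
$$e_i=\nabla H_{s_i}B_j(x_i),\qquad r_i=\nabla H_{s_i}f(x_i)-v,\qquad \mu_i=A\,\mathbb E_i[\chi_iz_i].$$
For such sequences put $|||e|||^2=\frac1N\sum_{i<N}\mathbb E\|e_i\|^2$.

By Lemma 1(c), $\mathbb E_i[Z_iz_i]=e_i+r_i+v-g_{j-1}$, and $Z_i$ is conditionally sub-Gaussian with scale $Cb$. Clipping $Z_i$ at $\pm A=\pm b/\zeta$ therefore changes it by at most $Cb\,e^{-c/\zeta^2}$ in conditional $L^2$ norm. Since $b\le\sqrt d$, this is at most $\zeta$ for large $C_*$. By (4),
$$|||\mu-e|||\le|||r|||+\mathcal E_{j-1}+\zeta. \tag{5}$$

Apply Lemma 2 to $B_j$ with $h=1/N$ at each step, and sum. The terms $\mathbb EH_{s_i}B_j(x_i)$ telescope, so
$$\frac{\sqrt N}{A}\cdot\frac1N\sum_{i<N}\mathbb E\langle e_i,\mu_i\rangle\le3\|B_j\|_\infty\le b.$$
Since $\sqrt N/A=b/\zeta^2$, the Cauchy–Schwarz inequality gives $|||e|||^2\le\zeta^2+|||e|||\cdot|||\mu-e|||$. Therefore
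$$|||e|||\le\zeta+|||\mu-e|||\le\mathcal E_{j-1}+|||r|||+2\zeta. \tag{6}$$

It remains to bound $r$. Lemma 1(a) gives $|||r|||\le3$, so (5) and (6) give $|||\mu|||\le11$. The point $x_i$ is the sum of a martingale with second moment at most $d$ and the drift $\sum_{l<i}\mu_l/(A\sqrt N)$. Hence
$$(\mathbb E\|x_i\|^2)^{1/2}\le\sqrt d+11b/\zeta^2\le12\sqrt d/\zeta^2.$$
Using Lemma 1(a) again, $|||r|||\le42\zeta$. Since $S_j$ is a uniformly chosen iterate, $\mathcal E_j=|||e+r|||$. The claim now follows from (6). ∎

*Proof of Proposition 2.* Lemma 1 and (4) give $\mathcal E_0\le1/50+5\zeta$. Since $J\le\ell$, Lemma 3 gives $\mathcal E_J\le1/24$ for large $C_*$.

By Lemma 1(c) with $p=4$, each term averaged in step 3 has conditional second moment at most $Cb_J^2d\le Cd^2$. Hence $(\mathbb E\|\hat v-v\|^2)^{1/2}\le1/12$ for large $C_*$. The output of Algorithm 1 is therefore within $\lambda/6$ of $\nabla V(\theta)$ with probability at least $3/4$.

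We amplify this by the majority device of Nemirovski and Yudin (1983). Make $\lceil C\log(1/\delta')\rceil$ independent calls, and select an output that lies within $\lambda/3$ of more than half of the outputs. By Hoeffding's inequality, with probability at least $1-\delta'$ more than half of the outputs are within $\lambda/6$ of the truth. A selection then exists, and its error is at most $\lambda/2$.

Since $|V|\le M$, (A3) implies $\|\nabla V\|\le2\sqrt{LM}$. Start from $\hat g=0$ and $\lambda=2\sqrt{LM}$, and halve until $\lambda\le\epsilon$. There are at most $C\mathcal L$ rounds. With $\delta'=\delta/(C\mathcal L)$, each round makes at most $C\mathcal L$ calls, and every call has $\lambda\ge\epsilon$.

Finally, with $k=4^j\le d$,
$$b_j^4m_j=k^2\,n\big(c_*\zeta^3\lambda^2\sqrt{k/d}\,/L\big)\le\Psi_d(c_*\zeta^3\epsilon^2/L).$$
Level $j$ uses at most $4Nm_{j-1}=64\zeta^{-6}b_{j-1}^4m_{j-1}$ samples. Step 3 uses at most $Cb_J^4m_J$. Summing over the levels and the calls gives the bound. ∎

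*Proof of Theorem 1.* Put $G_t=L\|\theta_{t+1}-\theta_t\|$, and suppose $\|\hat g_t-\nabla V(\theta_t)\|\le\epsilon_t$. The vector $\hat g_t-L(\theta_{t+1}-\theta_t)$ is normal to $\Theta$ at $\theta_{t+1}$. In particular $\langle\hat g_t,\theta_{t+1}-\theta_t\rangle\ge G_t^2/L$. With (A3), these facts give
$$\mathcal G(\theta_{t+1})\le2G_t+\epsilon_t,\qquad V(\theta_{t+1})-V(\theta_t)\ge\frac{G_t^2/2-\epsilon_tG_t}{L}\ge\frac{G_t^2/4-\epsilon_t^2}{L}. \tag{7}$$

(i) All estimates are accurate with probability at least $1-\delta$. On this event, each step that does not stop gains at least $0.03\,\epsilon^2/L$. There are fewer than $34T$ such steps, so the algorithm stops in time. By (7) its output is $\epsilon$-stationary. Proposition 2 gives the sample count.

(ii) By the Borel–Cantelli lemma, almost surely (7) holds for all large $t$. Since $V$ is bounded and $\sum\epsilon_t^2<\infty$, we get $\sum G_t^2<\infty$, and hence $\sum\mathcal G(\theta_t)^2<\infty$. The normal cone map has a closed graph, so every limit point lies in $\mathcal K$. Compactness of $\Theta$ completes the proof. ∎

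## C Proofs for the lower bound

The notation of Appendix B is not used here.

### C.1 Hiding a value in the weights

**Lemma 4.** Let $0<\nu<M/2$ and $\Lambda\ge1$. Put $n=n(\nu)$ and $\nu'=\nu/(1280\Lambda)$. For one of the pairs $(w,M_0)=(w^\pm,M^\pm)$, there are laws $\mathsf P_t,\mathsf Q_t$ on $[0,M_0/2]$, indexed by $|t|\le\nu'$, such that:

(a) $\int_0^\infty w(\mathsf P_t(Y>z))\,dz-t$ does not depend on $t$;

(b) the total variation distance between $\mathsf P_t$ and $\mathsf Q_t$ is at most $e^{-\Lambda}/100$;

(c) $\mathrm{KL}(\mathsf Q_t\|\mathsf Q_{t'})\le6(t-t')^2/(n\nu'^2)$.

*Proof.* Subadditivity gives $\omega(1)\ge\omega(\pi/2)/2=M/2$, so $n\ge2$. By minimality of $n$, one of the weights rises by more than $\nu/M_0$ on an interval of $\varphi$-length at most $\sqrt{2/n}$.

Let $I=\lceil\log_2(100e^\Lambda)\rceil\le10\Lambda$. Cut $[0,1]$ at the points $2^{-i}$ and $1-2^{-i}$, $1\le i\le I$. Then cut every piece except the two end pieces into eight equal parts. This gives at most $160\Lambda$ pieces. The steep interval meets one of them in an interval $[a,a']$ with
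$$w(a')-w(a)\ge8\nu'/M_0.$$

*Suppose this is an end piece.* Consider the laws on $\{0,M_0/2\}$ whose upper atom has mass in $[a,a']$. By continuity, their distorted values cover an interval of length $4\nu'$. This yields $\mathsf P_t$ satisfying (a). All these laws are within $2^{-I}$ of a single point mass, which we take as $\mathsf Q_t$.

*Otherwise* put $\delta=a'-a$, so that $\min\{a,1-a'\}\ge8\delta$. We have $\sqrt{2/n}\ge\varphi(a')-\varphi(a)\ge\delta/(2\sqrt{\min\{a',1-a\}})$. Therefore
$$\delta^2\le9\min\{a,1-a'\}/n. \tag{8}$$
For $\tau\in[0,\delta]$, place mass $a-\delta+\tau$ at $M_0/2$, spread mass $2\delta$ uniformly on $(0,M_0/2)$, and place the rest at $0$. The distorted value of this law is
$$\frac{M_0}{4\delta}\int_{a-\delta+\tau}^{a+\delta+\tau}w(y)\,dy.$$
The range of integration contains $[a,a']$, so the derivative in $\tau$ is at least $2\nu'/\delta$. We can therefore choose $\tau(t)$ so that (a) holds and $|\tau(t)-\tau(t')|\le\delta|t-t'|/(2\nu')$.

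Take $\mathsf Q_t=\mathsf P_t$. Only the two atoms vary with $t$, and each has mass at least $\frac78\min\{a,1-a'\}$. Bounding relative entropy by the $\chi^2$-divergence and using (8) gives (c). ∎

### C.2 A chain of locks

Fix the following smooth functions, whose first two derivatives are bounded by absolute constants:

- a nondecreasing step $\mathsf s$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$;
- a nondecreasing $\phi$, equal to $0$ on $[-1/8,1/8]$, with $\phi'(z)=1$ for $|z|\ge1/4$;
- a radial $1$-Lipschitz map $\mathsf r$ that is the identity on the ball of radius $2$ and takes values in the ball of radius $3$.

Put $\gamma=1/(10\|\mathsf s'\|_\infty)\le1/40$.

Let $m=\lfloor d/2\rfloor$ and write points as $(x,y)\in\mathbb R^{d-m}\times\mathbb R^m$. Take orthonormal vectors $v_1,\dots,v_K\in\mathbb R^{d-m}$ and unit vectors $q_1,\dots,q_K\in\mathbb R^m$. Define
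$$z_j=\langle v_j,x\rangle,\qquad a_j=\langle q_j,\mathsf r(y)\rangle,\qquad s_j=\mathsf s(z_j),$$
$$G_j=\prod_{i<j}s_i,\qquad \pi_j=G_j(1-s_j),\qquad h_j=a_j+\gamma\,\mathsf s(a_j)\sin z_j,$$
and
$$F=A_0\sum_{j\le K}\phi(z_j)-\tfrac12\|y\|^2+W,\qquad W=\sum_{j\le K}\pi_jh_j.$$
At the first unfinished link $j$, the function pulls $y$ towards $q_j$. Only when $y$ is aligned with $q_j$ does it reveal $v_j$.

**Lemma 5.** There are absolute constants $A_0$ and $C_1$ such that the following hold whenever $R\ge C_1\sqrt K$.

(a) On the ball of radius $2R$, we have $|F|\le CR^2$, $\|\nabla F\|\le CR$ and $\|\nabla^2F\|\le C$.

(b) Every $(\gamma/2)$-stationary point of $F$ on the ball of radius $R$ has $z_K\ge1/2$.

*Proof.* (a) For constants $|\beta_j|\le1$, the function $\Phi=\sum_j\beta_j\pi_j$ is multilinear in $s_1,\dots,s_K$, and
$$|\partial_{s_i}\Phi|\le2G_i,\qquad |\partial_{s_i}\partial_{s_k}\Phi|\le2\prod_{l<k,\,l\ne i}s_l\quad(i<k).$$
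Since $1-\mathsf s$ is nonnegative with bounded second derivative, $\mathsf s'^2\le C(1-\mathsf s)$. Also
$$\sum_iG_i(1-s_i)\le1,\qquad \sum_{i<k}(1-s_i)(1-s_k)\prod_{l<k,\,l\ne i}s_l\le1.$$
Indeed, for independent trials with success probabilities $s_i$, the summands are the probabilities of the positions of the first failure and of the first two failures.

It follows that the gradient of $\Phi$ in $z$ is bounded, and so is the Frobenius norm of the off-diagonal part of its Hessian. The diagonal entries are at most $2\|\mathsf s''\|_\infty$ in absolute value.

Each $h_j$ is bounded together with its first two derivatives. Along any unit direction,
$$W'=\sum_j(\pi_j'h_j+\pi_jh_j'),\qquad W''=\sum_j(\pi_j''h_j+2\pi_j'h_j'+\pi_jh_j'').$$
The bounds on $\Phi$ thus bound $|W|$, $\|\nabla W\|$ and $\|\nabla^2W\|$ by an absolute constant $C_W$. Take $A_0=C_W+1$. Part (a) follows.

(b) At such a point $\theta=(x,y)$ there is $\mu\ge0$, equal to zero unless $\|\theta\|=R$, with $\|\nabla F-\mu\theta\|\le\gamma/2$. Taking the inner product with $\theta$ gives $\mu R^2\le C\sqrt K\,R$. Hence $\mu\le\gamma$ if $C_1$ is large.

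The component along $v_i$ gives
$$\partial_{z_i}F\le\mu z_i+\gamma/2. \tag{9}$$
But $\partial_{z_i}F\ge1$ whenever $|z_i|\ge1/4$. So every $z_i$ satisfies either $|z_i|<1/4$ or $z_i>1/2$.

Suppose the first alternative occurs, and let $j$ be the first such index. Then $W=h_j$ near $\theta$. The $y$-component gives
$$\|(1+\mu)y-\rho\,D\mathsf r(y)^\top q_j\|\le\gamma/2,\qquad \rho=1+\gamma\,\mathsf s'(a_j)\sin z_j\in[0.9,1.1].$$
Thus $\|y\|<2$, so $\mathsf r$ is the identity near $y$, and $a_j\ge(0.9-\gamma/2)/(1+\gamma)>1/2$. Consequently $\partial_{z_j}F\ge\gamma\cos(1/4)>3\gamma/4$. This contradicts (9). ∎

### C.3 Proof of Theorem 2

We may assume $N\le e^\Lambda$.

**The objective.** Let $\widetilde F(\theta)=F\big(\frac R2\mathsf r(2\theta/R)\big)$. It equals $F$ on the ball of radius $R$. By Lemma 5(a), $\|\nabla^2\widetilde F\|\le C_0$ and $|\widetilde F|\le C_0R^2/2$ on $\mathbb R^d$, for an absolute $C_0\ge1$. Set
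$$r=\frac{2C_0\epsilon}{\gamma L},\qquad \lambda=\frac{Lr^2}{C_0},\qquad R=\frac{\sqrt{\Delta/L}}r,\qquad K=\lfloor(R/C_1)^2\rfloor.$$
Then $K\asymp R^2\asymp T$ and $\lambda\asymp\epsilon^2/L$.

We will arrange that $V(\theta)=\text{const}+\lambda\widetilde F(\theta/r)$. This function satisfies (A3) and has oscillation at most $\Delta$. Below, the variables $z_j,a_j,y$ of a query $\theta$ are evaluated at $\frac R2\mathsf r(2\theta/(rR))$. By Lemma 5(b), every $\epsilon$-stationary point has $z_K\ge1/2$.

Draw $(v_j)$ as a uniformly random orthonormal frame. Independently, draw $q_1,\dots,q_K$ independently and uniformly from $\{\pm m^{-1/2}\}^m$.

**The simulator.** Fix $k\in\{1,\dots,d\}$. For a large absolute constant $C_2$, put
$$k'=\min\{d,C_2\Lambda^3k\},\qquad \nu=\frac{\epsilon^2}L\sqrt{k'/d}.$$
The hypotheses ensure $\nu\le\Delta<M/2$ and $k'\ge\max\{k,C_2\Lambda^3\}$. Apply Lemma 4, and set $\kappa=\nu'/\lambda\le1/4$. Then
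$$m\kappa^2\asymp k'/\Lambda^2\ge C_2\Lambda. \tag{10}$$

Put $a_{K+1}=0$. For $j\le K+1$, call a query *$j$-quiet* if $|a_j|\le\kappa$ and $|z_i|\le1/8$ for all $j\le i\le K$. Every query is $(K+1)$-quiet. At a $j$-quiet query,
$$F=F_j+G_ja_j,\qquad F_j:=\sum_{i<j}\big(A_0\phi(z_i)+\pi_ih_i\big)-\tfrac12\|y\|^2.$$
We take $C_0$ large enough that also $|\lambda F_j|\le\Delta/2$.

Suppose Lemma 4 selects $w^+$. For the least $j$ such that the query is $j$-quiet, the simulator returns a gain with utility
$$\Delta/2+\lambda F_j+Y,\qquad Y\sim\mathsf P_{\lambda G_ja_j}.$$
This number lies in $[0,M^+)$, so a fixed measurable right inverse of $u^+$ converts it into a return. Adding a nonnegative constant to the utility adds that constant to (1). By Lemma 4(a), $V$ has the required form.

If Lemma 4 selects $w^-$, return instead a loss with utility $\Delta/2-\lambda F_j+Y$, where $Y\sim\mathsf P_{-\lambda G_ja_j}$. The rest of the proof is unchanged.

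From now on replace $\mathsf P$ by $\mathsf Q$. By Lemma 4(b), this changes the success probability by at most $1/100$.

**An idealized game.** If a query is known to be $j$-quiet, its response law can be computed from $v_1,\dots,v_{j-1}$ and $q_1,\dots,q_j$. This is because its $i$-quietness for $i<j$ is then decided by $z_i,\dots,z_{j-1}$ and $a_i$. Call this computation *rule $j$*. It uses $q_j$ only through the index $\lambda G_ja_j$ of the law of $Y$.

The game keeps a counter $j$, initially $1$. When a query arrives, the counter is increased until $|a_j|\le\kappa$. The query is then answered by rule $j$.

Call a query *bad* if $|z_i|>1/8$ for some $i$ at least the updated counter. Define badness of the final output in the same way, using the final counter. Until the first bad query, the game can be coupled to agree with the simulator.

While the counter is at most $i$, the game does not use $v_i,\dots,v_K$. Given the earlier vectors, $v_i$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. Also $\|x\|\le2R$ at every query. By concentration on the sphere, the probability of a bad query or a bad output is at most
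$$2K(N+1)e^{-cd/R^2}\le1/100.$$
Here we used $d\ge C\Lambda T$ and $K,N\le e^\Lambda$.

**Each lock takes many samples.** Put $N_0=c_1(m\kappa^2)^2n$, with $c_1$ a small absolute constant. Call stage $j$ *short* if the counter leaves $j$ after fewer than $N_0$ answers by rule $j$. We claim that each stage is short with probability at most $1/20$.

Condition on the algorithm's seed, on all hidden vectors except $q=q_j$, and on the history up to the moment the counter reaches $j$. The vector $q$ is still uniform.

Consider an auxiliary experiment that always uses rule $j$, with $a_j$ clipped to $[-\kappa,\kappa]$. Run it for $\lceil N_0\rceil-1$ answers or until the budget is exhausted, and record the next query if there is one. Let $\mathcal H$ be its transcript. The experiment agrees with the game up to the first query with $|a_j|>\kappa$. Hence the stage is short only on the event $\mathcal A$ that some recorded query has $|a_j|>\kappa$.

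Let $q^{(i)}$ be $q$ with coordinate $i$ flipped. This flip changes $a_j$ by $2|\mathsf r(y)_i|/\sqrt m$. By Lemma 4(c) and $\|\mathsf r(y)\|\le3$, the relative entropies of one answer under $q$ and $q^{(i)}$ sum over $i$ to at most $216/(mn\kappa^2)$.

Write $q(i)$ for coordinate $i$ and $q(-i)$ for the remaining coordinates. Independence of the coordinates, convexity of relative entropy and the chain rule give, in turn,
$$I(q;\mathcal H)\le\sum_iI\big(q(i);\mathcal H\mid q(-i)\big)\le\frac12\sum_i\mathbb E\,\mathrm{KL}\big(P_{\mathcal H\mid q}\,\|\,P_{\mathcal H\mid q^{(i)}}\big)\le108\,c_1m\kappa^2.$$

Under the product of the marginal laws of $q$ and $\mathcal H$, Hoeffding's inequality bounds the probability of $\mathcal A$ by $2Ne^{-m\kappa^2/18}$. By (10), this is at most $e^{-m\kappa^2/36}$ for large $C_2$. Data processing applied to the indicator of $\mathcal A$ yields
$$P(\mathcal A)\le\frac{I(q;\mathcal H)+\log2}{m\kappa^2/36}\le\frac1{20}$$
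for small $c_1$ and large $C_2$. This proves the claim.

**Conclusion.** Suppose $N\le KN_0/2$. The counter can reach $K+1$ only if at least $K/2$ stages are short. By Markov's inequality, this has probability at most $1/10$. If the counter stays at most $K$ and the output is not bad, then $|z_K|\le1/8$, and the output is not $\epsilon$-stationary.

The success probability, averaged over the instances, is therefore at most $1/10+2/100<2/3$. This is a contradiction. Hence
$$N>KN_0/2\ge cT\Lambda^{-4}k'^2n(\nu)\ge cT\Lambda^{-4}k^2\,n\big(C\Lambda^{3/2}\epsilon^2\sqrt{k/d}\,/L\big).$$
Maximizing over $k$ proves the theorem. ∎

### C.4 Proof of Corollary 1

(a) Here $n(\nu)\asymp\max\{1,\nu^{-2/\beta}\}$. The maximum of $k^2(d/k)^{1/\beta}$ over $1\le k\le d$ is $d^{\max\{2,1/\beta\}}$. Apply Theorem 1, and Theorem 2 with $\Lambda$ a sufficiently large multiple of $\log d$.

(b) The upper bound follows from Remark 1. The $\alpha$-Hölder weight $w(a)=\frac12+\frac12\operatorname{sign}(2a-1)|2a-1|^\alpha$ has $\omega(h)\asymp h^\alpha$.

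(c) The weight is a Lipschitz function of $(\sin^{2\eta}\varphi,\cos^{2\eta}\varphi)$, so $\omega(h)=O(h^{\min\{1,2\eta\}})$. For the reverse bound, $w(a)\sim a^\eta$ at $0$, and subadditivity gives $\omega(h)\ge cMh$ for $h\le1$.

(d) The function $\varphi\mapsto w(\sin^2\varphi)$ is concave near $0$ and Hölder continuous away from $0$. At $0$ it decays more slowly than every power. So $\omega(h)\asymp w(\sin^2h)$ for small $h$, and $\log n(\nu)\sim(\log(1/\nu))^{1/\eta}$. Apply both theorems, with $\Lambda=(\log d)^{1+1/\eta}$. Since $1/\eta>1$, polynomial prefactors do not affect the leading term of $\log N^*$. ∎
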